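# Iterate Averaging and Optimism: A Short Primal Proof of Accelerated Stochastic Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Joulani, Raj, György and Szepesvári (2020) proved that optimistic follow-the-regularized-leader, fed with gradients taken at the running average of its iterates, attains accelerated rates on smooth stochastic composite problems. Their proof combines an online-to-batch decomposition, an imported regret theorem and the cocoercivity of the gradient. We prove their main theorem, in the same generality and with the same constants, by one short induction. The key step is to write the newest average as a convex combination of the comparator and an auxiliary point, and to apply smoothness at that point. The resulting linear term is the optimistic correction, and the quadratic term gives the step-size condition. The optimality of the current iterate then closes the induction. The proof uses no regret bound and has no gradient differences to cancel.

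## 1. Introduction

We study a first-order method for the composite problem

$$\text{minimize }\ \ell(x)=f(x)+\phi(x)\quad\text{over }x\in\mathcal X, \tag{1}$$

in which the set $\mathcal X\subseteq\mathbb R^d$ and the functions $f,\phi$ are convex, and $f$ is smooth and accessed through noisy gradients. The method runs adaptive optimistic follow-the-regularized-leader (AO-FTRL; Rakhlin and Sridharan, 2013; Mohri and Yang, 2016) and queries the oracle at the weighted average of the iterates (Cutkosky, 2019). The main theorem of Joulani et al. (2020a, Theorem 3) bounds its error, allowing for constraints, arbitrary norms, adaptive regularizers, composite terms and noise.

The proof of that theorem has three components:

- (a) an online-to-batch decomposition, which bounds the error by a regret minus a sum of Bregman divergences;
- (b) a bound on that regret in terms of squared gradient differences, obtained from an intermediate inequality in a separate paper (Joulani et al., 2020b);
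- (c) the cocoercivity inequality, by which the divergences in (a) cancel the differences in (b).

Steps (b) and (c) move the curvature of the regularizer and the curvature of $f$ into the dual space in order to compare them. We show that the two can be compared directly, by using smoothness at a suitable point. The terms that (a) and (b) produce and (c) cancels then never arise.

### 1.1. Contributions and Related Work

Our contribution is a proof in two parts:

- Lemma 1 is an inequality for one step of averaging. It is proved by a single substitution, and its error term is exactly what the optimistic update controls.
- Theorem 2 is Theorem 3 of Joulani et al. (2020a), with all its negative terms retained. It follows from the lemma by subtracting one inequality from another.

Beyond the definitions, we need only Young's inequality and the growth of a strongly convex function around its minimizer. Section 4 derives the accelerated rates. The universal and variance-reduced results of Joulani et al. (2020a) have separate proofs, which we do not revisit.

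| Work | Method analyzed | Argument |
|---|---|---|
| Lan and Zhou (2018) | Gradient extrapolation, in mirror-descent form | Three-point inequality and cocoercivity |
| Joulani et al. (2020a) | Update (3) below, in full generality | (a), (b) and (c) |
| Defazio et al. (2024); Pethick et al. (2026) | Optimistic learners with iterate averaging | Online-to-batch lemma and optimistic regret bound |
| Sadiev et al. (2026) | Euclidean gradient extrapolation, no noise | Primal-dual Lyapunov function with a cross term |
| Li et al. (2026) | Adaptive $p$-norm version of (3), unconstrained, no noise | Estimate sequence, dual potential and a cocoercivity-type condition |
| This paper | Update (3) below, in full generality | Estimate sequence and smoothness at one point |

*Table 1. Analyses of the method and of its closest relatives.*

Table 1 lists the closest analyses. Wang and Abernethy (2018) and Yan et al. (2025) give short regret-based proofs for a different algorithm, which queries a look-ahead point. Burns and Liang (2026) explain gradient extrapolation as the dual of a method with three averages.

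The form of our induction is the estimate-sequence technique of Nesterov (2018); see also Diakonikolas and Orecchia (2019), and Xiao (2010) for noisy gradients. Nesterov and Shikhman (2015) applied it to non-smooth dual averaging with queries at the average, and Li et al. (2026) apply it to the optimistic version. Inequality (2) below is the first half of the textbook derivation of cocoercivity (Bubeck, 2015, Lemma 3.5).

To our knowledge, the new element is the use of the auxiliary point in Lemma 1. It is related to the similar-triangles identity used for other accelerated methods (e.g., Tseng, 2008). That identity concerns points the algorithm computes, whereas our point depends on the comparator and appears only in the proof.

**Notation.** We write $a_{s:t}=a_s+\dots+a_t$, with empty sums equal to zero. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. Young's inequality states that $\langle u,w\rangle\le\frac1{2\beta}\|u\|_*^2+\frac\beta2\|w\|^2$ for $\beta>0$. For a convex function $h$ with (sub)gradient $h'$, the tangent at $y$ is $h(x;y)=h(y)+\langle h'(y),x-y\rangle$, and $B_h(x,y)=h(x)-h(x;y)$. A convex $h:\mathcal X\to\mathbb R$ is *strongly convex w.r.t. a function $q$* if $B_h(x,y)\ge q(x-y)$ for all $x\in\mathcal X$ and all $y$ in the relative interior of $\mathcal X$.

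## 2. Preliminaries

The setting is that of Joulani et al. (2020a). The functions $f$ and $\phi$ are convex and finite on $\mathcal X$, and $f$ is differentiable there. Problem (1) has a solution $x^*$, with value $\ell^*$.

**Smoothness.** Fix a norm $\|\cdot\|$, scaled so that the smoothness constant is one. The theorem allows either of two assumptions:

- **(S1)** $f$ is convex and differentiable on $\mathbb R^d$, and $B_f(z,x)\le\frac12\|z-x\|^2$ for all $x,z\in\mathbb R^d$.
- **(S2)** $\frac12\|f'(x)-f'(y)\|_*^2\le B_f(x,y)$ for all $x,y\in\mathcal X$ (cocoercivity).

We use only the consequence that every tangent lies below every upper quadratic model:

$$f(z;y)\le f(z;x)+\tfrac12\|z-x\|^2\qquad\text{for all }x,y\in\mathcal X,\ z\in\mathbb R^d. \tag{2}$$

Under (S1), this holds because $f(z)$ lies between the two sides. Under (S2), apply Young's inequality to the identity $f(z;y)-f(z;x)=\langle f'(y)-f'(x),z-x\rangle-B_f(x,y)$.

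**The algorithm.** Fix weights $\alpha_t\ge0$ with $\alpha_1>0$. Let $r_0,r_1,\ldots:\mathcal X\to\mathbb R$ be convex regularizers, which may be chosen adaptively. Round $t$ computes

$$
\begin{gathered}
x_t\in\operatorname*{argmin}_{x\in\mathcal X}H_t(x),\qquad \bar x_t=\frac1{\alpha_{1:t}}\sum_{s=1}^t\alpha_sx_s,\\
H_t(x)=\Big\langle\sum_{s=1}^{t-1}\alpha_sg_s+\alpha_t\tilde g_t,\,x\Big\rangle+\alpha_{1:t}\phi(x)+r_{0:t-1}(x),
\end{gathered}\tag{3}
$$

and then receives $g_t=f'(\bar x_t)+\sigma_t$. The optimistic prediction is $\tilde g_t=g_{t-1}$ for $t>1$, and $\tilde g_1$ is arbitrary. We set $\sigma_0=0$. The output after $T$ rounds is $\bar x_T$.

**Noise.** We assume $\mathbb E[\sigma_t\mid\mathcal H_t]=0$, where $\mathcal H_t$ is generated by $g_1,\dots,g_{t-1}$ and $\bar x_1,\dots,\bar x_t$. As in the original statement, the expectations that occur are taken to exist. The averages up to time $t$ determine $\alpha_tx_t$, so

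$$\mathbb E\big[\alpha_t\langle\sigma_t,x^*-x_t\rangle\big]=0. \tag{4}$$

**Growth at the minimizer.** Suppose that $\alpha_{1:t}\phi+r_{0:t-1}$ is strongly convex w.r.t. a sum of squared norms $q_t$. Then so is $H_t$, and its minimizer satisfies

$$H_t(x)\ge H_t(x_t)+q_t(x_t-x)\qquad\text{for all }x\in\mathcal X. \tag{5}$$

Appendix A recalls the proof of this standard fact, including the case of boundary points.

## 3. Acceleration by a Single Induction

We begin with a property of averaging that holds however the iterates are chosen. Write $f_t=f(\,\cdot\,;\bar x_t)$ for the tangent at $\bar x_t$.

**Lemma 1.** *Assume (2). Let $t>1$ and $x_1,\dots,x_t,x\in\mathcal X$, and put $w=x_t-x$. Then*

$$\alpha_{1:t}f(\bar x_t)\le\alpha_{1:t-1}f(\bar x_{t-1})+\alpha_tf_t(x)+\alpha_t\langle f'(\bar x_{t-1}),w\rangle+\frac{\alpha_t^2}{2\alpha_{1:t-1}}\|w\|^2. \tag{6}$$

The point $\bar x_t$ is a weighted average of $x_t$ and $\bar x_{t-1}$. The idea is to move $x_t$ to the comparator $x$, and to move $\bar x_{t-1}$ in the opposite direction so that the average stays fixed.

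*Proof.* Let $z=\bar x_{t-1}+\frac{\alpha_t}{\alpha_{1:t-1}}w$, so that $\alpha_{1:t}\bar x_t=\alpha_tx+\alpha_{1:t-1}z$. Using first that $f_t$ is affine with $f_t(\bar x_t)=f(\bar x_t)$, and then (2),

$$\alpha_{1:t}f(\bar x_t)=\alpha_tf_t(x)+\alpha_{1:t-1}f_t(z)\le\alpha_tf_t(x)+\alpha_{1:t-1}\Big(f_{t-1}(z)+\tfrac12\|z-\bar x_{t-1}\|^2\Big).$$

Substituting for $z$ gives (6). $\square$

**Acceleration.** To see how the lemma fits the update, suppose that there is no noise, that $\phi=0$, and that the only regularizer is $r_0$, strongly convex w.r.t. $\frac\beta2\|\cdot\|^2$. Consider the model $m_t=r_0+\sum_{s\le t}\alpha_sf_s$. For $t>1$, the iterate $x_t$ minimizes $m_{t-1}+\alpha_t\langle f'(\bar x_{t-1}),\cdot\rangle$. If $\alpha_t^2\le\beta\alpha_{1:t-1}$, then (5) bounds the last two terms of (6) by $m_{t-1}(x)-m_{t-1}(x_t)$. Hence

$$\alpha_{1:t}f(\bar x_t)-m_t(x)\le\alpha_{1:t-1}f(\bar x_{t-1})-m_{t-1}(x_t),$$

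so $\alpha_{1:t}f(\bar x_t)-\inf_{\mathcal X}m_t$ never increases. Since $m_T(x^*)\le\alpha_{1:T}f(x^*)+r_0(x^*)$, the error is $\mathcal O(1/\alpha_{1:T})$. This is $\mathcal O(1/T^2)$ for $\alpha_t=t$ and $\beta=4$. In the general case, we add $\phi$, the noise and the later regularizers to the model.

**Theorem 2** (Joulani et al., 2020a, Theorem 3). *Assume (S1) or (S2). Suppose that for each $t\le T$ the minimizer in (3) exists, and that $\alpha_{1:t}\phi+r_{0:t-1}$ is strongly convex w.r.t. $q_t=\frac{\beta_t}2\|\cdot\|^2+\frac12\|\cdot\|_{(t)}^2$ for some $\beta_t>0$ and some norm $\|\cdot\|_{(t)}$. If $\alpha_t^2\le\beta_t\alpha_{1:t-1}$ for $1<t\le T$, then*

$$\mathbb E[\ell(\bar x_T)-\ell^*]\le\frac1{\alpha_{1:T}}\,\mathbb E\Big[e_0+\sum_{t=1}^T\big(r_{t-1}(x^*)-r_{t-1}(x_t)-B_t+e_t\big)\Big], \tag{7}$$

*where*

$$e_0=\frac{\alpha_1^2}{2\beta_1}\|f'(\bar x_1)-\tilde g_1\|_*^2,\qquad e_t=\frac{\alpha_t^2}2\|\sigma_t-\sigma_{t-1}\|_{(t)*}^2,\qquad B_t=\alpha_tB_f(x^*,\bar x_t).$$

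*Proof.* Start from $V_0=M_0(x)=e_0$. For $t\ge1$, define the value $V_t=\alpha_{1:t}\ell(\bar x_t)$ and the model

$$M_t(x)=M_{t-1}(x)+\alpha_t\big(f_t(x)+\langle\sigma_t,x-x_t\rangle+\phi(x)\big)+r_{t-1}(x)-r_{t-1}(x_t)+e_t.$$

We show that, on every sample path,

$$V_t\le M_t(x)\qquad\text{for all }x\in\mathcal X. \tag{8}$$

This gives (7): take $t=T$ and $x=x^*$, note that $\alpha_t(f_t(x^*)+\phi(x^*))=\alpha_t\ell^*-B_t$, and use (4).

Claim (8) is trivial for $t=0$. Assume it for $t-1$, fix $x\in\mathcal X$, and put $w=x_t-x$. The value satisfies

$$V_t\le V_{t-1}+\alpha_t\big(f_t(x)+\phi(x_t)+\langle\tilde g_t-\sigma_{t-1},w\rangle\big)+\tfrac{\beta_t}2\|w\|^2. \tag{9}$$

For $t>1$, this is Lemma 1 together with the convexity of $\phi$, since $f'(\bar x_{t-1})=\tilde g_t-\sigma_{t-1}$ and $\alpha_t^2/\alpha_{1:t-1}\le\beta_t$. For $t=1$, we have $f(\bar x_1)=f_1(x)+\langle f'(\bar x_1),w\rangle$, so (9) is Young's inequality $\alpha_1\langle f'(\bar x_1)-\tilde g_1,w\rangle\le e_0+\frac{\beta_1}2\|w\|^2$.

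Next, the affine function $f_s+\langle\sigma_s,\cdot-x_s\rangle$ has slope $g_s$. Thus $M_{t-1}+\alpha_t\phi+r_{t-1}$ equals $H_t-\alpha_t\langle\tilde g_t,\cdot\rangle$ up to a constant, and (5) gives

$$M_t(x)\ge M_{t-1}(x_t)+\alpha_t\big(f_t(x)+\phi(x_t)+\langle\tilde g_t-\sigma_t,w\rangle\big)+\tfrac{\beta_t}2\|w\|^2+\tfrac12\|w\|_{(t)}^2+e_t. \tag{10}$$

Subtracting (9) from (10),

$$M_t(x)-V_t\ge\big[M_{t-1}(x_t)-V_{t-1}\big]+\big[e_t+\tfrac12\|w\|_{(t)}^2-\alpha_t\langle\sigma_t-\sigma_{t-1},w\rangle\big].$$

The first bracket is non-negative by the induction hypothesis, and the second by Young's inequality. $\square$

**Remark 1.** The norm $\|\cdot\|_{(t)}$ serves only to absorb the noise. With exact gradients, the same proof applies with $q_t=\frac{\beta_t}2\|\cdot\|^2$ and $e_t=0$ for $t\ge1$.

**Remark 2.** The proof does not need the assumption $r_t\ge0$ of the original statement. It also uses (2) only for $z\in\mathcal X+\rho(\mathcal X-\mathcal X)$, where $\rho=\max_{1<t\le T}\alpha_t/\alpha_{1:t-1}$. It is therefore enough for (S1) to hold on this set.

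## 4. Applications

Quadratic regularizers give the three regimes of accelerated proximal dual averaging in Corollary 4 of Joulani et al. (2020a).

**Corollary 3.** *Assume (S1) or (S2) for $\|\cdot\|=\sqrt L\,\|\cdot\|_2$. Let $\phi$ be strongly convex w.r.t. $\frac\mu2\|\cdot\|_2^2$ for some $\mu\ge0$, and let $\mathbb E\|\sigma_t\|_2^2\le\sigma_*^2$ for all $t$. Run (3) with $\tilde g_1=0$ and $r_{0:t-1}=\frac{\eta_t}2\|\cdot\|_2^2$, assuming that the minimizers exist. Write $G=\|f'(x_1)\|_2$ and $C=4L\|x^*\|_2^2+G^2/(4L)$.*

*(i) If $\alpha_t=t$ and $\eta_t=4L+\eta t^{3/2}$ with $\eta>0$, then*

$$\mathbb E[\ell(\bar x_T)-\ell^*]\le\frac{C+\big(\eta\|x^*\|_2^2+2\sigma_*^2/\eta\big)T^{3/2}}{T(T+1)}.$$

*(ii) If $\mu>0$, $\alpha_t=t$ and $\eta_t=4L$, then*

$$\mathbb E[\ell(\bar x_T)-\ell^*]\le\frac{C+4\sigma_*^2T/\mu}{T(T+1)}.$$

*(iii) If $\mu>0$, $\sigma_*=0$, $\eta_t=0$ and $L\alpha_t^2\le\mu\,\alpha_{1:t-1}\alpha_{1:t}$ for $t>1$, then*

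$$\ell(\bar x_T)-\ell^*\le\frac{\alpha_1}{\alpha_{1:T}}\cdot\frac{G^2}{2\mu}.$$

*In particular, the choice $\alpha_t=\sqrt{\mu/L}\;\alpha_{1:t-1}$ for $t>1$ is admissible and gives $\alpha_1/\alpha_{1:T}=(1+\sqrt{\mu/L})^{1-T}$.*

*Proof.* In all three cases $r_{t-1}\ge0$ and $B_t\ge0$, so (7) is at most $\big(\frac{\eta_T}2\|x^*\|_2^2+\mathbb E[e_{0:T}]\big)/\alpha_{1:T}$. Consecutive noise vectors are uncorrelated, so $\mathbb E\|\sigma_t-\sigma_{t-1}\|_2^2\le2\sigma_*^2$.

For (i) and (ii), take $\beta_t=4$, which is allowed because $t^2\le2t(t-1)$ for $t\ge2$. Then $e_0=G^2/(8L)$ and $\alpha_{1:T}=T(T+1)/2$. In (i), take $\|\cdot\|_{(t)}^2=\eta t^{3/2}\|\cdot\|_2^2$, which gives $\mathbb E[e_t]\le\sigma_*^2\sqrt t/\eta$. In (ii), take $\|\cdot\|_{(t)}^2=\mu\alpha_{1:t}\|\cdot\|_2^2$, which gives $\mathbb E[e_t]\le2\sigma_*^2/\mu$. Summing over $t$ proves both bounds.

For (iii), use Remark 1 with $\beta_t=\mu\alpha_{1:t}/L$. Only $e_0=\alpha_1G^2/(2\mu)$ remains. $\square$

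## 5. Conclusions

The accelerated bound for AO-FTRL with iterate averaging follows from one use of smoothness and one use of the optimality of $x_t$ in each round. The argument also accounts for the design of the method. Both the prediction $\tilde g_t=g_{t-1}$ and the condition $\alpha_t^2\le\beta_t\alpha_{1:t-1}$ can be read off Lemma 1 before any update rule is chosen. We leave open whether the same auxiliary point simplifies the universal and variance-reduced analyses.

## A. Proof of the growth inequality (5)

Write $H=H_t$ and $q=q_t$. Let $x$ be in the relative interior of $\mathcal X$, and let $\lambda\in(0,1)$. Then $y=\lambda x+(1-\lambda)x_t$ is also in the relative interior. Since $H(y)\ge H(x_t)$ and $q(cw)=c^2q(w)$,

$$
\begin{aligned}
\lambda\big(H(x)-H(x_t)\big)&\ge\lambda H(x)+(1-\lambda)H(x_t)-H(y)\\
&=\lambda B_H(x,y)+(1-\lambda)B_H(x_t,y)\ \ge\ \lambda(1-\lambda)\,q(x_t-x).
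\end{aligned}
$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives (5) at $x$.

For an arbitrary $x\in\mathcal X$, pick $v$ in the relative interior and apply the case just proved to $x^\varepsilon=(1-\varepsilon)x+\varepsilon v$. By convexity, $(1-\varepsilon)H(x)+\varepsilon H(v)\ge H(x_t)+q(x_t-x^\varepsilon)$. Letting $\varepsilon\to0$ gives (5). $\square$
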